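# Fairness and the Choice of Consensus in Opinion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an opinion transition system, a scheduler repeatedly picks an edge of an influence graph, and one agent moves toward the opinion of another. Aranda, Betancourt, Díaz and Valencia found fairness conditions that force a consensus. We ask how much control a fair scheduler keeps over its *value*. We consider strongly connected graphs with $n$ agents and influence weights in a fixed interval $[L,U]\subset(0,1)$. If opinions concern at most $n-2$ topics, the outcomes of bounded-fair runs are exactly the points in the relative interior of the convex hull of the initial opinions. This holds even if an adversary changes the weights, and the eventual delay bound does not depend on the target. For affinely independent opinions and static weights $I_e$ there is a sharp threshold. Almost every point of the hull is the outcome of an $(n-1)$-bounded fair run if and only if some directed cycle satisfies $\prod I_e\le\prod(1-I_e)$. When all weights equal $I$, a bounded-fair schedule that computes the exact average of every initial state exists if and only if $I<1/2$.

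**Keywords:** social networks, fairness, consensus, gossip, scheduling, social power

## 1 Introduction

A social platform decides which opinions its users see, and in which order. It may be unable to change what they initially believe, whom they follow, or how much they trust one another. Even so, the order of their interactions affects what they end up believing.

The *opinion transition systems* (OTS) of Aranda, Betancourt, Díaz and Valencia [1] isolate this order. They are an asynchronous form of the DeGroot model [7], in which each action makes one agent average their opinion with that of one influencer. On a strongly connected graph, performing every action infinitely often does not ensure consensus. Performing every action within a bounded delay (*bounded fairness*) does. So does the weaker *$m$-bounded fairness* introduced in [1], for $m\ge n-1$ with $n$ agents.

Fairness thus takes away the scheduler's power to prevent agreement. Our question is whether it also takes away the power to *choose what is agreed on*.

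With two agents the scheduler can be severely limited: its possible outcomes may lie in a Cantor set. We show that a third agent removes this limitation. On every strongly connected graph with $n\ge3$ and weights in $(0,1)$, every value strictly between the extreme initial opinions is the exact outcome of a bounded-fair run. More generally, the scheduler can steer $n-2$ topics at once, although every interaction affects all topics in the same way. The strategy tolerates bounded dynamic influence. On graphs with reciprocal edges, its eventual delay is within a factor $O(\log n)$ of the least possible, for fixed bounds on the weights.

The number $n-2$ cannot be increased. With $n-1$ topics the initial opinions may be affinely independent, and choosing the outcome then means choosing each agent's share in it. For static influence, we show that almost every assignment of shares is fairly attainable exactly when the odds $I_e/(1-I_e)$ multiply to at most $1$ around some cycle. The weight $1/2$, used in most examples of [1], lies on this threshold.

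**Organization.** Section 2 recalls the model, and Section 3 identifies the obstacles to steering. Section 4 states the steering theorem and Section 5 the cycle criterion. Section 6 discusses related work. Full proofs are in the appendices.

## 2 The Model

### 2.1 Opinion Transition Systems

Throughout, $G=(A,E)$ is a strongly connected directed graph without loops on $A=\{1,\dots,n\}$, $n\ge2$. We fix $0<L\le U<1$ and put $\mu=\min(L,1-U)$. We write $\mathbf 1_i$ for the $i$-th standard basis vector.

**Definition 1 (OTS).** A *state* $B$ assigns an opinion $B[i]\in\mathbb R^d$ to each agent, with one coordinate per *topic*. Performing the *action* $(i,j)\in E$ with weight $I\in[L,U]$ replaces $B[j]$ by
$$(1-I)\,B[j]+I\,B[i]$$
and changes no other opinion. Influence is *static* if each edge $e$ always has the same weight $I_e$. It is *dynamic* if the weight may depend on the edge and on the whole history.

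The model of [1] has $d=1$ and opinions in $[0,1]$. Updates commute with affine maps, so the range of opinions is immaterial. Our dynamic influence includes the state-dependent bounded influence of [1].

### 2.2 Fairness and Outcomes

Given an initial state $B^0$ and a rule for the weights, each infinite word over $E$ determines a *run*. A scheduler builds this word one action at a time. It knows $B^0$, and it learns each weight after that weight has been used.

**Definition 2 (Fairness [1]).** A finite word is *complete* if it contains every edge. A *$k$-window* is a block of $k$ consecutive actions. An infinite word is

- *strongly fair* if every edge occurs infinitely often;
- *$k$-fair* if all its $k$-windows are complete, and *bounded fair* if it is $k$-fair for some $k$;
- *$(m,k)$-fair* if every suffix contains a concatenation of $m$ complete $k$-windows, and *$m$-bounded fair* if it is $(m,k)$-fair for some $k$.

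We call a word *eventually $k$-fair* if it has a $k$-fair suffix. Such a word is bounded fair, and it is $(m,k)$-fair for every $m$.

**Definition 3 (Outcome, open hull).** A run has *outcome* $v$ if all opinions converge to $v$. Let $\Delta$ be the set of probability vectors on $A$ with all entries positive. The *open hull* of a state $B$ is
$$H(B)=\Big\{\sum_i p_iB[i] : p\in\Delta\Big\}.$$

This is the relative interior of the convex hull of the opinions. For one topic and opinions that are not all equal, it is the open interval between the extremes.

**Proposition 4.** *For static or dynamic influence:*

1. *If $u$ is a concatenation of $n-1$ complete words, each opinion after $u$ is a convex combination of the opinions before $u$ with all coefficients at least $\mu^{|u|}$.*
2. *Every $m$-bounded fair run with $m\ge n-1$ has an outcome.*
3. *If a strongly fair run has an outcome, it lies in $H(B^0)$.*

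Item 2 is the consensus theorem of [1]. Item 3 bounds what a fair scheduler can do. We now ask when this bound is attained.

## 3 Power Vectors, Payments and Cycles

Influence is static in this section. We begin with a case where the bound is not attained.

**Example 5.** Let $n=2$ and $B^0=(0,1)$. If both weights are $2/3$, each action replaces the interval between the opinions by its left or right third. The outcomes form the middle-thirds Cantor set.

If both weights are $1/2$, the word is a binary expansion of its outcome. Bounded-fair words are the expansions whose blocks of equal digits have bounded length, so their outcomes have measure zero.

### 3.1 Power Vectors

Let $M_e$ be the stochastic matrix of the action $e$. For a word $e_0e_1\dots$, put $P_t=M_{e_{t-1}}\cdots M_{e_0}$, so that the state at time $t$ is $P_tB^0$.

**Definition 6 (Power vector).** A word has *power vector* $p$ if every row of $P_t$ converges to $p$.

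Such a word has outcome $\sum_ip_iB^0[i]$ from every initial state. If the initial opinions are affinely independent, a word has an outcome exactly when it has a power vector, and that vector gives the barycentric coordinates of the outcome. By Proposition 4 with $B^0[i]=\mathbf 1_i$, every $(n-1)$-bounded fair word has a power vector in $\Delta$.

### 3.2 Payments

Suppose the target is $\sum_ip_iB[i]$. After an action, the coefficients must change in order to describe the same target.

**Definition 7 (Payment).** The *odds* of $e=(i,j)$ are $r_e=I_e/(1-I_e)$. The *payment* along $e$ is the linear map
$$R_ep=pM_e^{-1}=p+r_ep_j(\mathbf 1_j-\mathbf 1_i).$$
For a finite word $u$, the map $R_u$ performs its payments from left to right. A finite or infinite word is *affordable* for $p$ if $R_up\in\Delta$ for each of its finite prefixes $u$.

We call $p_i$ the *mass* of agent $i$. In a payment along $(i,j)$, the payer $i$ gives $j$ the amount $r_ep_j$.

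**Lemma 8.**

1. *If $w$ has power vector $p$, then $R_up\ge0$ for every finite prefix $u$. If $w$ is also strongly fair, it is affordable for $p$.*
2. *If $w$ is $(n-1)$-bounded fair and affordable for $p$, then its power vector is $p$.*

### 3.3 Cycles

The scheduler is stuck if no agent can afford a payment. Whether this can happen depends on the cycles of $G$.

**Definition 9.** The *odds of a simple directed cycle* $C$ are $\rho(C)=\prod_{e\in C}r_e$.

**Proposition 10.**

1. *If $\rho(C)\ge1$ for every cycle, some $p\in\Delta$ is not the power vector of any strongly fair word.*
2. *If $\rho(C)>1$ for every cycle, some nonempty open subset of $\Delta$ contains no power vector.*

## 4 Steering with a Spare Agent

A single affine dependence among the initial opinions removes these obstacles.

Fix a closed walk in $G$ that uses every edge, and let $T$ be its length. We can take $T\le n|E|$. If all edges are reciprocal, or more generally if $G$ is Eulerian, we can take $T=|E|$. Put
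$$\delta=\frac{1-U}{3456\,T^3},\qquad N(x)=\Big\lceil \frac1L\ln\frac{x^2}{\delta}\Big\rceil,\qquad k_0=T\cdot N(9n^2).$$
For fixed $L$ and $U$ we have $k_0=O(T\log n)$. No word is $k$-fair with $k<|E|$.

### 4.1 Steering Theorem

**Theorem 11 (Steering under bounded fairness).** *Suppose the initial opinions are affinely dependent, as they always are when $d\le n-2$. For every $v\in H(B^0)$, the scheduler has a strategy that produces an eventually $k_0$-fair run with outcome $v$, whatever weights in $[L,U]$ are used.*

*Hence, for such initial opinions, the set of outcomes of bounded-fair runs is exactly $H(B^0)$.*

The proof is in Appendix A, and the idea is as follows. By affine dependence, the target is a convex combination of the opinions of $n-1$ agents. We put a token on each of them and call the remaining agent the *spare*. Repeating an action $(i,j)$ into the spare $j$ almost copies the opinion of $i$. The token of $i$ can then slide to $j$, and $i$ becomes the spare. In this way the spare tours the graph, and every edge is used.

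The copies are imperfect, so the hull of the tokens shrinks and might lose the target. However, the error in a copy points toward the old opinion of the spare, which is close to that of the token moved just before. The scheduler controls the size of this error through the number of repetitions. It uses the error to shift coefficients from heavy tokens to light ones. All coefficients then stay bounded away from zero, so a bounded number of repetitions always suffices.

### 4.2 The Cost of an Extreme Outcome

The bound $k_0$ applies after an initial period. If a delay bound must hold from the first action, it has to depend on the target. For one topic this dependence is logarithmic.

**Theorem 12.** *Let $d=1$ and $n\ge3$, with extreme initial opinions $0$ and $1$ and static or dynamic influence. Let $v\in(0,1)$ and $\sigma=\min(v,1-v)$. The least $k$ for which some $k$-fair run has outcome $v$ satisfies*
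$$\frac{\ln(1/\sigma)}{(n-1)\ln(1/\mu)}\;\le\;k\;\le\;T\cdot N(9n^2/\sigma).$$

## 5 Independent Opinions

We now take static influence and ask which power vectors are attainable. This is the steering problem for affinely independent opinions. It is also the problem faced by a scheduler that must fix its word without seeing the opinions.

**Theorem 13 (Cycle criterion).** *For static influence, the following are equivalent.*

1. *Some cycle $C$ has $\rho(C)\le1$.*
2. *Lebesgue-almost every $p\in\Delta$ is the power vector of a word that is $(m,k_0)$-fair for every $m$.*
3. *Power vectors are dense in $\Delta$.*

For instance, suppose two agents influence each other with weights summing to at most $1$. Then the scheduler can realize almost every distribution of power over the *whole* network, whatever the other weights are.

The proof uses Theorem 11 to show that every line through $\Delta$ contains an interval of vectors that can afford $m$ complete windows. Payments along $C$ magnify some direction without bound. Pulling these intervals back therefore produces them at arbitrarily small scales, and Lebesgue's density theorem finishes the argument.

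Example 5 shows that item 2 cannot be strengthened to bounded fairness, so the weaker notion of [1] matters here. A stronger hypothesis on the graph does give bounded fairness, and it leaves no exceptional vectors.

**Theorem 14.** *Suppose influence is static and every edge lies on a cycle $C$ with $\rho(C)<1$. Then every $p\in\Delta$ is the power vector of a bounded-fair word.*

**Corollary 15 (Equal weights).** *Let all edges have the static weight $I$, and let $\bar p=(1/n,\dots,1/n)$.*

1. *If $I<1/2$, every $p\in\Delta$ is the power vector of a bounded-fair word.*
2. *If $I=1/2$, almost every $p\in\Delta$ is the power vector of an $(n-1)$-bounded fair word, but no strongly fair word has power vector $\bar p$.*
3. *If $I>1/2$, some neighborhood of $\bar p$ contains no power vector.*

*In particular, a bounded-fair word that computes the exact average of every initial state exists if and only if $I<1/2$.*

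A single cycle with $\rho(C)<1$ is not enough for the conclusion of Theorem 14.

**Construction 16 (Counter-Example to Attaining Every Vector).** Take three agents and four edges, with $I_{(1,2)}=I_{(2,1)}=2/5$ and $I_{(2,3)}=I_{(3,2)}=2/3$. The odds of these edges are $2/3$ and $2$ respectively, so the cycle on $\{1,2\}$ has odds $4/9$.

At $p=(5,3,4)/12$, the only payment with a nonnegative result is $(1,2)$, which gives $(3,5,4)/12$. There the only such payment is $(2,1)$, which returns to $p$. By Lemma 8, a word with power vector $p$ must alternate these two actions. That word isolates agent 3 and has no power vector. Hence $p$ is not attained.

## 6 Conclusions and Related Work

For affinely dependent opinions, bounded fairness restricts the outcome only to the open hull. For independent opinions and static influence, the smallest cycle odds decide whether almost every outcome is attainable. We have not characterized the graphs on which *every* power vector in $\Delta$ is fairly attainable. Proposition 10 gives a necessary condition and Theorem 14 a sufficient one.

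The model, its fairness notions and Proposition 4(2) come from [1]. Paz et al. [11] extend that convergence theory to more general schedulers. They observe numerically that different schedulers can lead to different consensus values.

The closest work on prescribing the limit of a gossip process is by Chen, Belabbas and Liu [6] and by Bayram and Belabbas [2]. They obtain prescribed weighted averages by designing the matrices of two-way updates. Here the updates are one-way, the weights are given, and only the order is chosen. Shi et al. [13] design schedules of midpoint updates that reach consensus in finite time when all pairs may interact, and the resulting coefficients are dyadic. Random one-way gossip has a random limit [8], and Cai and Ishii [5] recover the exact average on directed graphs with additional surplus variables. Corollary 15 says when, for equal weights, a centrally chosen order alone achieves it.

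Control through ordering is a familiar theme in other models. Examples are McKelvey's theorem on voting agendas [9], update orders in majority dynamics [4], and speaking orders in meetings where each member broadcasts once [15]. To our knowledge, the set of outcomes of fair one-way averaging had not been determined.

Several of our tools are classical. The vectors $R_up$ form an absolute probability sequence in the sense of Kolmogorov and Blackwell [3]. For two agents with equal weights, affordable words correspond to expansions in base $1/(1-I)$, a subject going back to Rényi [12] and Parry [10]. Our tokens move like the pieces of a sliding puzzle on a graph [14]. Proposition 10 uses the usual shortest-path potentials.

## A Proof of the Steering Theorem

The proof of Theorem 11 has three steps. We first represent the target using $n-1$ tokens. We then move the tokens while keeping their coefficients away from zero. Finally, we deduce fairness and identify the outcome.

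### Step 1. Frames and moves

Choose one agent as the *spare*, and place one token on each other agent. Let $y_a$ be the opinion of the agent holding token $a$, and let $z$ be the opinion of the spare.

**Definition 17 (Frame).** A *representation* is a pair of real vectors $p,\gamma$, indexed by the tokens and each summing to $1$, such that
$$v=\sum_ap_ay_a,\qquad z=\sum_a\gamma_ay_a.$$
It is a *frame* if every mass $p_a$ is positive and $\|\gamma\|_1\le2$.

A *move* along an edge $(i,j)$, where $j$ is the spare, performs that action one or more times. The token on $i$ then passes to $j$, and $i$ becomes the spare. The *residue* $\varepsilon$ of the move is the product of $1-I$ over the weights $I$ used in it. After $\ell$ repetitions, $0<\varepsilon\le(1-L)^\ell$.

**Lemma 18 (Effect of a move).** *Let $(p,\gamma)$ be a representation, and move token $a$ with residue $\varepsilon$. Put $h=\mathbf 1_a-\gamma$, assume $\varepsilon h_a<1$, and put $\lambda=\varepsilon/(1-\varepsilon h_a)$. Then*
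$$p'=p+\lambda p_ah,\qquad \gamma'=\mathbf 1_a+\lambda h \tag{1}$$
*is a representation in the new state.*

*Proof.* We have $y'_a=y_a-\varepsilon(y_a-z)$ and $z'=y_a$, and the other tokens keep their opinions. Since $\sum_bh_by_b=y_a-z$, we get $\sum_bh_by'_b=(1-\varepsilon h_a)(y_a-z)$. Therefore
$$y_a=y'_a+\lambda\sum_bh_by'_b.$$
Substituting this in $v=\sum_bp_by_b$ and in $z'=y_a$ gives (1). The entries of $h$ sum to $0$, so both new vectors sum to $1$. ∎

**Lemma 19 (First frame).** *Under the hypotheses of Theorem 11, the scheduler can reach a frame in one move.*

*Proof.* Write $v=\sum_i\pi_iB^0[i]$ with $\pi\in\Delta$. Choose $q\ne0$ with $\sum_iq_i=0$ and $\sum_iq_iB^0[i]=0$. Let $s>0$ be the largest number with $\pi-sq\ge0$, and let $S$ be the set of zero coordinates of $\pi-sq$. Then $S$ is a nonempty proper subset of $A$, and $q$ is positive on $S$. By strong connectivity there is an edge $(i,j)$ with $i\notin S$ and $j\in S$.

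Make $j$ the spare, and name each token after its agent. Then $p_b=\pi_b-sq_b$ and $\gamma_b=-q_b/q_j$, for $b\ne j$, form a representation with $p\ge0$. Move along $(i,j)$, so that $a=i$ and $p_a>0$. Every token $b$ with $p_b=0$ has $h_b=q_b/q_j>0$. By (1), for all sufficiently small $\varepsilon$ the vector $p'$ is positive and $\|\gamma'\|_1\le2$. The scheduler repeats the action until $\varepsilon$ is that small. ∎

### Step 2. The strategy

From the first frame on, the spare travels backward along the fixed closed walk of length $T\ge2$. Any $T$ consecutive moves use every edge. They also move every token, because every agent is the source of one of these edges.

Put $\theta=1/T$, and define the potential
$$\Phi(p)=\sum_a\frac1{p_a}\ge1.$$
A move of token $a$ is *active* if the previous move was idle and the token $b$ that it moved now satisfies $p_b\ge(1+\theta)p_a$. Every other move, including the first, is *idle*. The scheduler ends

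- an active move as soon as $\varepsilon\le\theta/12$;
- an idle move as soon as $\varepsilon\le\delta/\Phi(p)^2$, where $p$ is the mass vector before the move.

**Lemma 20 (One move).** *Every move of the strategy takes a frame to a frame. An idle move multiplies each mass by a factor in $[1-6\delta,1+6\delta]$ and raises $\Phi$ by at most $12\delta$. An active move lowers $\Phi$ by at least $48\delta T-4\delta$.*

*Proof.* We argue by induction on the moves. In both cases $\varepsilon\le1/24$ and $\|h\|_1\le3$. Hence $\varepsilon/2\le\lambda\le2\varepsilon$ and $\|\gamma'-\mathbf 1_a\|_1\le6\varepsilon$. In particular $\|\gamma'\|_1\le2$.

We use the following estimate. If $x$ is a positive probability vector and $\|x'-x\|_\infty\le\tau/\Phi(x)^2$ with $\tau\le1/2$, then
$$\Big|\frac{x'_b}{x_b}-1\Big|\le\frac{\tau}{\Phi(x)}\le\tau\quad\text{for all }b,\qquad |\Phi(x')-\Phi(x)|\le2\tau. \tag{2}$$
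The first bound follows from $x_b\ge1/\Phi(x)$. It gives $|1/x'_b-1/x_b|\le2\tau/(\Phi(x)x_b)$, and summing over $b$ gives the second.

*Idle moves.* By (1), $\|p'-p\|_\infty\le6\delta/\Phi(p)^2$. The claims follow from (2) with $\tau=6\delta$. Since $\Phi(p')\le2\Phi(p)$, we also have
$$\|\gamma'-\mathbf 1_a\|_1\le24\delta/\Phi(p')^2. \tag{3}$$

*Active moves.* The last repetition multiplies the residue by at least $1-U$, so $\varepsilon\ge(1-U)\theta/12$. Thus $(1-U)\theta/24\le\lambda\le\theta/6$.

Let $p^\circ=p+\lambda p_a(\mathbf 1_a-\mathbf 1_b)$. Since $p_b\ge(1+\theta)p_a$, this is a positive probability vector, and
$$\Phi(p^\circ)-\Phi(p)=-\frac{\lambda}{(1+\lambda)p_a}+\frac{\lambda p_a}{p_b(p_b-\lambda p_a)}\le-\frac{\lambda}{p_a}\cdot\frac{\theta-2\lambda}{(1+\lambda)(1+\theta-\lambda)}.$$
Here $p_a\le1$, $\theta-2\lambda\ge2\theta/3$, and $(1+\lambda)(1+\theta-\lambda)\le(1+\theta/2)^2\le2$. Therefore
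$$\Phi(p^\circ)-\Phi(p)\le-\frac{\lambda\theta}{3}\le-\frac{(1-U)\theta^2}{72}=-48\delta T.$$

It remains to account for $p'-p^\circ=\lambda p_a(\mathbf 1_b-\gamma)$. The previous move was an idle move of $b$. So (3) and $\lambda\le1/12$ give
$$\|p'-p^\circ\|_\infty\le2\delta/\Phi(p)^2\le2\delta/\Phi(p^\circ)^2.$$
By (2), $p'$ is positive and $\Phi(p')\le\Phi(p^\circ)+4\delta$. ∎

**Lemma 21 (The potential stays bounded).** *Let $\Phi_0$ be the potential of the first frame. Then $\Phi\le\max(\Phi_0,8n^2)+1$ after every move, and $\Phi\le9n^2$ after all but finitely many moves.*

*Proof.* Group the moves into *rounds* of $2T$ moves. By Lemma 20, during a round $\Phi$ exceeds its starting value by at most $24\delta T\le1/576$. A round that contains an active move lowers $\Phi$ by at least $24\delta T$. Both claims therefore follow once we show that a round of idle moves must start with $\Phi\le8n^2$.

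Number the moves of such a round $0,\dots,2T-1$. Let $x_s$ be the mass of the token moved in move $s$, just before that move. For $s\ge1$, move $s$ follows an idle move and is not active. Hence
$$x_s\ge\frac{1-6\delta}{1+\theta}\,x_{s-1}.$$
Some token starts the round with mass at least $1/n$. It is moved at some index $s<T$, where $x_s\ge(1-6\delta)^s/n$. Consequently, for $T\le s'<2T$,
$$x_{s'}\ge(1-6\delta)^{2T}(1+\theta)^{-2T}/n.$$

Every token is moved at one of these indices $s'$. Its mass at the start of the round was therefore at least
$$x_{s'}(1+6\delta)^{-2T}\ge\frac{(1-6\delta)^{4T}}{n\exp(2)}\ge\frac{1-24\delta T}{n\exp(2)}\ge\frac1{8n}.$$
Thus the round started with $\Phi\le8n^2$. ∎

### Step 3. Fairness and the outcome

*Proof of Theorem 11.* A move that starts with $\Phi\le x$ takes at most $N(x)$ actions, because
$$(1-L)^{N(x)}\le\delta/x^2\le\theta/12.$$
By Lemma 21, all moves from some point on take at most $N(9n^2)$ actions. Every $k_0$-window after that point meets at least $T$ consecutive moves, so it is complete. The run is thus eventually $k_0$-fair, and it has an outcome by Proposition 4(2).

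After every move, $v$ is a convex combination of the current opinions. Hence the outcome is $v$. The last assertion of the theorem follows from Proposition 4(3). ∎

## B Proofs

### Proof of Proposition 4

(1) The matrix of an action $(i,j)$ has all diagonal entries, and its entry in row $j$ and column $i$, at least $\mu$. From any agent to any other there is a path with at most $n-1$ edges. This path is a subsequence of $u$, with its $s$-th edge taken from the $s$-th complete word. Following the path, and using diagonal entries at all other times, shows that every entry of the product is at least $\mu^{|u|}$.

(2) In each topic, the difference between the largest and smallest opinions never increases. By (1), each concatenation of $n-1$ complete $k$-windows multiplies it by at most $1-\mu^{(n-1)k}$. The run contains infinitely many disjoint such blocks.

(3) The run has a prefix as in (1). After it, all opinions lie in the convex set $H(B^0)$. The outcome lies in the convex hull of these finitely many opinions. ∎

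### Proof of Lemma 8

(1) Let $|u|=t$. The partial products of the remaining suffix are $P_sP_t^{-1}$ for $s\ge t$. Their rows converge to $pP_t^{-1}=R_up$. So $R_up$ is a power vector and is nonnegative. If $w$ is strongly fair, apply Proposition 4(3) to the suffix, with initial opinions $\mathbf 1_1,\dots,\mathbf 1_n$, to get $R_up\in\Delta$.

(2) For each prefix $u$ of length $t$, the vector $p=(R_up)P_t$ is a convex combination of the rows of $P_t$. All these rows converge to the power vector of $w$. ∎

### Proof of Proposition 10

Give each edge $e$ the length $\ln r_e-\tau$. In case (1) take $\tau=0$. In case (2) take $\tau>0$ so small that every cycle still has nonnegative length.

Let $\varphi(i)$ be the least length of a walk from $i$ to agent $1$. Let $p\in\Delta$ have $p_i$ proportional to $\exp\varphi(i)$. For every edge $e=(i,j)$ we have $\varphi(i)\le\ln r_e-\tau+\varphi(j)$, that is,
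$$p_i\le\exp(-\tau)\,r_ep_j.$$
In case (1), every first payment leaves its payer with mass at most $0$. In case (2) this mass is negative, both at $p$ and at all nearby vectors. Lemma 8(1) gives both claims. ∎

### Proof of Theorem 12

By Proposition 4(1), after the first $(n-1)k$ actions of a $k$-fair run all opinions lie in $[\mu^{(n-1)k},1-\mu^{(n-1)k}]$. Hence $\sigma\ge\mu^{(n-1)k}$, which is the lower bound.

For the upper bound, choose one agent with opinion $0$ and one with opinion $1$, and make a third agent the spare. Its opinion is a convex combination of these two, which gives $\gamma$ with $\|\gamma\|_1=1$. Give mass $\sigma/n$ to each of the other $n-3$ agents. Give the two extreme agents the masses
$$1-v-\frac\sigma n\sum_b(1-y_b)\qquad\text{and}\qquad v-\frac\sigma n\sum_by_b$$
respectively, where $b$ ranges over those other agents. Both masses are at least $\sigma/n$.

The initial state thus already has a frame, with $\Phi_0\le n^2/\sigma$. By Lemma 21, $\Phi\le9n^2/\sigma$ throughout. Step 3 of Appendix A then applies from the first action. ∎

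### Greedy payments on a cycle

For a cycle $C$, let $p(C)$ be the total mass of its agents. Payments along edges of $C$ preserve it. For $e=(i,j)$, let $g_e(p)=p_i-r_ep_j$ be the mass left to the payer. A *greedy payment on $C$* uses an edge of $C$ that maximizes $g_e(p)$.

**Lemma 22.** *Let $\rho(C)\le1$. Then $\max_{e\in C}g_e(p)\ge0$ for all $p\in\Delta$. Moreover, there is $\eta\in(0,1)$ such that*
$$\max_{e\in C}g_e(p)\ge\eta\,p(C)$$
*whenever some agent of $C$ has mass below $\eta\,p(C)$. If $\rho(C)<1$, then $\eta$ can be chosen so that this inequality holds for all $p\in\Delta$.*

*Proof.* If every $g_e(p)$ is negative, multiplying the inequalities $p_i<r_ep_j$ around $C$ gives $\rho(C)>1$. In the same way, if every $g_e(p)\le0$, then $\rho(C)\ge1$.

By homogeneity, it suffices to consider the continuous function $\max_{e\in C}g_e$ on the closed probability simplex over the agents of $C$. It is positive on the boundary, where some edge of $C$ leads from a positive coordinate to a zero one. If $\rho(C)<1$, it is also positive in the interior. Compactness gives $\eta$. ∎

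**Lemma 23.** *Suppose a sequence of payments along edges of $C$ starts in $\Delta$ and keeps all masses on $C$ at least $c>0$. Then every block of more than $n/(c\min_er_e)$ consecutive payments uses all edges of $C$.*

*Proof.* Suppose a block omits an edge. Number the agents $1,\dots,\ell$ along $C$ so that this edge is $(\ell,1)$. The quantity $\sum_{i\le\ell}i\,p_i$ lies in $[0,n]$, and each payment of the block raises it by at least $c\min_er_e$. ∎

Let $X$ be the set of $p\in\Delta$ such that $R_up$ has a zero coordinate for some finite word $u$. Each $R_u$ is an affine bijection of the hyperplane $\sum_ip_i=1$, so $X$ has measure zero.

**Lemma 24 (Recurrence).** *Let $\rho(C)\le1$ and $p\in\Delta\setminus X$. An infinite sequence of greedy payments on $C$ from $p$ is affordable, and it visits some compact set $K\subset\Delta$ infinitely often.*

*Proof.* Affordability follows from Lemma 22 and $p\notin X$. Let $K$ consist of the probability vectors that agree with $p$ outside $C$ and have all masses on $C$ at least $\eta\,p(C)$.

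Suppose the sequence avoids $K$ from some time on. By Lemma 22, each later payer is left with at least $\eta\,p(C)$, and no other mass decreases. So the masses stay bounded away from zero, and by Lemma 23 every agent of $C$ eventually pays. At that point all masses on $C$ are at least $\eta\,p(C)$. The vector then lies in $K$, a contradiction. ∎

### Proof of Theorem 13

Clearly (2) implies (3), and (3) implies (1) by Proposition 10(2). We prove that (1) implies (2).

Let $D_m$ be the set of $p\in\Delta$ for which some affordable finite word contains a concatenation of $m$ complete $k_0$-windows. This set is open. Each $R_e^{-1}$ maps $\Delta$ into itself, so
$$R_up\in D_m\quad\Longrightarrow\quad p\in D_m. \tag{4}$$
Call $q\in\mathbb R^n$ a *direction* if $\sum_iq_i=0$ and $\|q\|_1=1$.

**Lemma 25 (Every line meets $D_m$).** *For each compact $K\subset\Delta$ there is $c>0$ such that, for all $p\in K$ and all directions $q$, the set $\{s\in\mathbb R:p+sq\in D_m\}$ has measure at least $c$.*

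*Proof.* Fix $p\in\Delta$ and a direction $q$. Let $F:\mathbb R^n\to\mathbb R^{n-1}$ be linear with kernel $\mathbb Rq$. The opinions $B^0[i]=F(\mathbf 1_i)$ are affinely dependent, and $F(p)\in H(B^0)$. Theorem 11 gives an eventually $k_0$-fair word with outcome $F(p)$.

Its power vector $p'$ satisfies $F(p')=F(p)$, so $p'\in p+\mathbb Rq$. The word is affordable for $p'$ by Lemma 8(1), so $p'\in D_m$. Since $D_m$ is open, the measure in question is positive. By openness and Fatou's lemma, this measure is a lower semicontinuous function of $(p,q)$. It therefore has a positive minimum over $p\in K$ and all directions $q$. ∎

We now show that $Z_m=\Delta\setminus D_m$ has measure zero. Let $\rho(C)\le1$. Let $W$ be the space of vectors supported on $C$ whose entries sum to zero, and fix a basis of $W$ consisting of directions.

Suppose $Z_m$ has positive measure. By Fubini's theorem and the Lebesgue density theorem on the line, there is $p\in Z_m\setminus X$ such that, for each basis direction $q$,
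$$0\text{ is a density point of }\{s:p+sq\in Z_m\}. \tag{5}$$
Perform greedy payments on $C$ from $p$. By Lemma 24, there are a compact set $K\subset\Delta$ and arbitrarily long prefixes $u$ with $R_up\in K$.

For $e\in C$, the map $R_e$ preserves $W$. On $W$ it is a rank-one perturbation of the identity, with determinant $1+r_e>1$. So the determinants of the maps $R_u|_W$ tend to infinity. Passing to a subsequence of these prefixes, some basis direction $q$ satisfies $\Lambda_u=\|R_uq\|_1\to\infty$.

Apply Lemma 25 at the point $R_up$ with the direction $R_uq/\Lambda_u$. The set
$$S_u=\{s:R_u(p+sq)\in D_m\}$$
has measure at least $c/\Lambda_u$. It lies in $[-2/\Lambda_u,2/\Lambda_u]$, because $\Delta$ has $\ell^1$-diameter $2$. By (4), $p+sq\in D_m$ for all $s\in S_u$. Thus at least a fraction $c/4$ of arbitrarily short intervals centered at $0$ lies outside $\{s:p+sq\in Z_m\}$. This contradicts (5), so $Z_m$ has measure zero.

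There are countably many pairs $(u,m)$. Hence almost every $p\in\Delta$ satisfies $R_up\notin Z_m$ for all of them. For such $p$, every affordable finite word $u$ has $R_up\in D_m$. It can therefore be extended affordably by a word containing a concatenation of $m$ complete $k_0$-windows.

Extending in turn for $m=1,2,\dots$ gives an affordable infinite word that is $(m,k_0)$-fair for every $m$. By Lemma 8(2), its power vector is $p$. ∎

### Proof of Theorem 14

For each edge $e$, choose a cycle $C_e$ through it with $\rho(C_e)<1$. Take one $\eta$ for which the last assertion of Lemma 22 holds on all these cycles. A *phase for $e$* performs greedy payments on $C_e$ until every edge of $C_e$ has been used.

During a phase, each payer keeps at least $\eta\,p(C_e)$. So no mass falls below $\eta$ times its value at the start of the phase. By Lemma 23 the phase ends, and its length is bounded in terms of the smallest mass at its start. When it ends, every agent of $C_e$ has paid and has mass at least $\eta\,p(C_e)$. In particular, a phase for $(i,j)$ leaves $j$ with at least $\eta$ times the starting mass of $i$.

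A *sweep* consists of one phase for each edge. Starting from $p$, perform sweeps forever. Consider any $n-1$ consecutive sweeps. At their start some agent has mass at least $1/n$. Follow a path from that agent to any other, one edge per sweep, losing at most a factor $\eta$ in each phase. This shows that at the end of these sweeps every mass is at least $\eta^{(n-1)|E|}/n$.

All masses therefore stay above a positive constant for the whole run, and so the sweeps have bounded length. Each sweep contains every edge. The resulting word is bounded fair and affordable for $p$, and by Lemma 8(2) its power vector is $p$. ∎

### Proof of Corollary 15

Every edge of a strongly connected graph lies on a cycle. Theorem 14 thus gives item 1, and Theorem 13 gives the first part of item 2.

At $\bar p$, every payment leaves its payer with mass $(1-r)/n$, where $r=I/(1-I)$. This mass is zero if $I=1/2$. If $I>1/2$ it is negative, and it remains negative on a neighborhood of $\bar p$. Lemma 8(1) gives the remaining claims. ∎
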